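# Exact Distributed Learning under Unbounded Gradient Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the POLAR-SGD algorithm of Gade and Vaidya, clients hide their stochastic gradients behind balanced perturbations, and several servers run projected descent on what they receive. The known convergence theorem requires uniformly bounded perturbations. We replace this requirement by a necessary and sufficient growth condition. In particular, additive perturbations of non-decreasing size $Y_k$ are compatible with almost sure convergence to a minimizer if and only if $\sum_k 1/Y_k=\infty$. We also determine the worst-case slowdown, which on a fixed feasible set is at most linear in the perturbation size, where earlier bounds were quadratic. Finally, we show that the larger perturbations keep the total leakage to colluding servers, beyond the aggregate gradients, arbitrarily small over an infinite execution.

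## I. Introduction

Predictive models are often trained on records that their owners cannot disclose, such as clinical histories or payment data. In distributed learning these records stay with $C$ clients, who cooperate to solve

$$\min_{x\in\mathcal X}\ f(x)=\sum_{h=1}^C f_h(x),$$

where $f_h$ is the loss of client $h$. Only gradients leave a client, but gradients can reveal the records behind them.

Gade and Vaidya [1] proposed POLAR-SGD to address this risk. Each client sends differently perturbed gradients to several servers, and the perturbations balance out. Their main theorem gives almost sure convergence to an optimum when the perturbations are uniformly bounded.

However, a server can average away independent noise of a fixed size. Gaussian noise of scale $Y_k$ survives such averaging only if $\sum_k Y_k^{-2}<\infty$. Carrying a varying bound $Y_k$ through the proof in [1] requires step sizes with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2Y_k^2<\infty$. By Cauchy–Schwarz, these force $\sum_kY_k^{-2}=\infty$. That proof therefore stops where lasting protection begins.

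The obstacle is the projection. It is nonlinear, so balanced perturbations no longer cancel after it. In this paper we determine how much obfuscation the algorithm tolerates nonetheless.

**Related Work:** The closest results are Theorems 1 and 2 of [1], which build on [2], [3]. For a related projected method with balanced perturbations of size $Y$, Theorem 3 of [4] gives error $O((1+Y^2)\log K/\sqrt K)$ after $K$ rounds. Cancelling perturbations are also analyzed in [5]–[7], but for unconstrained updates, where they drop out of the network average identically. Wang and Nedić [8] allow growing independent noise, provided it is square summable after attenuation.

Other methods avoid projecting a perturbed quantity. Federated dual averaging [9] averages dual states. Secret sharing [10], [11] hides individual inputs, but shares are combined before the model is updated. For a single projected recursion, Borowski and Miasojedow [12] handle unbounded noise on boxes. We know of no earlier necessary and sufficient growth condition, or matching lower bound, for balanced perturbations under projection.

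Our proofs borrow three ideas. Comparing with a point of a shrunken feasible set is a device of Flaxman, Kalai and McMahan [13]. Controlling boundary corrections through an interior ball goes back at least to Tanaka [14]. Measuring the leakage of zero-sum Gaussian masks by relative entropy follows Gupta et al. [15], who protect the affine parts of the objectives.

**Contributions:**

- *Correctness:* We characterize the admissible growth of additive and multiplicative perturbations, on every compact convex set and without changing the algorithm (Theorems 1 and 2).
- *Rate:* We prove an upper bound on the error, and a matching lower bound that holds for all step sizes (Theorem 3).
- *Privacy:* We obtain exact convergence together with finite total leakage to a coalition of servers (Theorem 4).

## II. Problem Formulation

### A. System Architecture

There are $S$ servers and $C$ clients, all synchronous. Round $k\ge1$ consists of $\Delta$ descent steps followed by a consensus step with a deterministic doubly stochastic matrix $B_k$. Let $\Phi(k,s)=B_k\cdots B_s$. We assume that, for some $\theta\ge1$ and $0\le\beta<1$,

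$$\sum_{I}\left|\Phi(k,s)[J,I]-\tfrac1S\right|\le\theta\beta^{k-s+1}\qquad\text{for all }J\text{ and }k\ge s. \tag{1}$$

This holds for the connected server graphs considered in [1]; see [16]. Put $\Gamma=\theta/(1-\beta)$. Exact averaging has $\Gamma=1$.

### B. Learning Problem

The set $\mathcal X\subset\mathbb R^D$ is compact, convex and not a single point. Each $f_h$ is convex and $L$-Lipschitz on $\mathcal X$. A stochastic gradient $g$ of $f_h$ at $u$ satisfies $\|g\|\le L$, and its conditional mean given the past is a subgradient at $u$. We write $f^*$ for the minimum of $f$ and $\mathcal X^*$ for its set of minimizers.

**Problem 1.** *Ensure that, with probability 1, all server states converge to a common, possibly random, point of $\mathcal X^*$.*

### C. Privacy Model

A coalition $\mathcal A$ of servers is honest but curious. Its *view* consists of every upload to a member of $\mathcal A$, together with the sum of the uploads received by each of the $S$ servers, at every step. The view determines all server states, so we do not rely on secure consensus.

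We compare the real execution with a *reference execution*. There, before perturbations are applied at each step, a trusted party replaces every client's stochastic gradient by the mean over all clients. The reference view depends on the data only through these aggregate gradients.

### D. Notation

Step $i\in\{0,\dots,\Delta-1\}$ of round $k$ is indexed by $\{i,k\}$. Server $J$ holds $x^J_{i,k}\in\mathcal X$, and $\bar x_k=\frac1S\sum_Jx^J_{0,k}$.

Let $R\ge\operatorname{diam}\mathcal X$. Fix $c\in\mathcal X$ and $r>0$ such that $\mathcal X$ contains every point of its affine hull within distance $r$ of $c$. Such a pair always exists. Put $\kappa=R/r$.

## III. Algorithm

### A. POLAR-SGD

At step $\{i,k\}$, client $h$ draws a stochastic gradient $g^{J,h}_{i,k}$ at a query point and uploads a perturbed copy to server $J$. The servers compute

$$v^J_{i,k}=\sum_h\left(W_{i,k}[J,h]\,g^{J,h}_{i,k}+d^{J,h}_{i,k}\right),\qquad x^J_{i+1,k}=\mathcal P_{\mathcal X}\left[x^J_{i,k}-\alpha_kv^J_{i,k}\right],$$

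and end the round with $x^J_{0,k+1}=\sum_IB_k[J,I]\,x^I_{\Delta,k}$. The step sizes $\alpha_k>0$ are deterministic.

The weights $W$ and the query points of a step are fixed before its samples are drawn, as the proofs in [1] also require. Otherwise the perturbations may depend on the whole history. We call them *admissible* if they satisfy two conditions.

**Assumption 1 (Symmetric learning).** *There is $M>0$ such that, in every round, $\sum_{i,J}W_{i,k}[J,h]=M$ for each $h$, and $\sum_{i,J,h}d^{J,h}_{i,k}=0$.*

**Assumption 2 (Growing updates).** *For given non-decreasing sequences $\bar M_k\ge M$ and $Y_k\ge0$, and every client $h$,*

$$\sum_{i,J}|W_{i,k}[J,h]|\le\bar M_k,\qquad\|d^{J,h}_{i,k}\|\le Y_k.$$

In [1], $\bar M_k$ and $Y_k$ are constant, and the additive perturbations cancel for each client at each step.

### B. POLAR-SGD Variants

In the *basic* variant, the gradient sent to server $J$ is drawn at $x^J_{i,k}$. In the other two variants, a client draws one gradient per step and uses it for all servers. The query point is one current server state (*minimum-wait*) or an average of such states (*client-averaged*).

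We treat two scenarios, which contain those of Theorems 1 and 2 of [1] respectively.

- **Scenario I.** Each $\nabla f_h$ is $N$-Lipschitz, the stochastic gradients are unbiased for it, and any variant may be used. Put $\Lambda_k=\bar M_k$ and $H=NR$.
- **Scenario II.** No smoothness is assumed. The variant is minimum-wait or client-averaged, and $\sum_JW_{i,k}[J,h]\ge0$ for all $i,k,h$. Put $\Lambda_k=M$ and $H=2L$.

An *instance* specifies the system, the learning problem, the variant and the initial states.

## IV. Main Results

Our first result says exactly how fast the perturbations may grow.

**Theorem 1 (Correctness).** *Fix a scenario and let $E_k=\Lambda_k(\bar M_k+Y_k)$.*

*(a) If $\sum_k1/E_k=\infty$, then POLAR-SGD with*

$$\alpha_k=\frac1{E_kT_k},\qquad T_k=1+\sum_{l\le k}\frac1{E_l},$$

*solves Problem 1 for every instance and all admissible perturbations.*

*(b) If $\sum_k1/E_k<\infty$, then for every step-size sequence there are an instance and admissible perturbations for which $\operatorname{dist}(\bar x_k,\mathcal X^*)\not\to0$. One can take $D=1$, $S=2$, exact gradients and exact averaging.*

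For bounded weights and $Y_k\ge1$, the condition reads $\sum_k1/Y_k=\infty$, which permits $Y_k$ of order $k\log k$. For $\bar M_k=Mk^m$ and $Y_k=k^b$, it reads $m+\max\{m,b\}\le1$ in Scenario I and $\max\{m,b\}\le1$ in Scenario II.

The next result treats step sizes that are given in advance.

**Theorem 2 (Prescribed step sizes).** *In either scenario, let $\bar M_k$ be constant and $Y_k\ge1$. Let $\alpha_k$ be non-increasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

*(a) The distance of the server states to $\mathcal X^*$ tends to zero almost surely, for every instance and all admissible perturbations, if and only if $\alpha_kY_k\to0$.*

*(b) Suppose $\alpha_kY_k$ is non-increasing. If $\sum_k\alpha_k^2Y_k<\infty$, then POLAR-SGD always solves Problem 1. If $\sum_k\alpha_k^2Y_k/\log^p(k+1)=\infty$ for some $p>0$, then $\bar x_k$ fails to converge for some instance and admissible perturbations.*

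Part (b) with constant $Y_k$ recovers both theorems of [1]. Now let $\alpha_k=k^{-a}$ with $\frac12<a\le1$, and $Y_k=k^b$ with $b\ge0$. Convergence to $\mathcal X^*$ is guaranteed exactly when $b<a$, and convergence to a single minimizer exactly when $b<2a-1$. The square-summability argument covers only $b<a-\frac12$.

For constant bounds $\bar M$ and $Y$, we measure the obfuscation by

$$Q=\frac{S(\bar ML+\Delta Y)}{ML}.$$

**Theorem 3 (Rate).** *Consider Scenario II with constant bounds and equal initial states, and fix $K\ge1$.*

*(a) For a suitable constant step size, $\hat x_K=\frac1K\sum_{k\le K}\bar x_k$ satisfies*

$$\mathbb Ef(\hat x_K)-f^*\le3\,CLR\sqrt{\frac{\Gamma\,Q\min\{\kappa,Q\}}K}.$$

*(b) Let $S$ be even, $\Delta\ge1$, $\kappa\ge12$ and $Q\ge2S$. There are an instance with these parameters, with $D=3$ and $\Gamma=1$, and fixed admissible perturbations, for which the following holds. For every step-size sequence, every convex combination $x$ of the states of the first $K$ rounds satisfies*

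$$f(x)-f^*\ge\frac{CLR}{200}\min\left\{1,\sqrt{\frac{Q\min\{\kappa,Q\}}K}\right\}.$$

In this range, with exact averaging, a small error $\epsilon\,CLR$ therefore costs $\Theta(Q\min\{\kappa,Q\}/\epsilon^2)$ rounds in the worst case.

We now turn to privacy. In *Gaussian obfuscation*, client $h$ uploads to a fixed set $\mathcal N_h$ of $n_h$ servers, using

$$W_{i,k}[J,h]=\frac1{n_h},\qquad d^{J,h}_{i,k}=\sigma_k\Big(Z^{J,h}_{i,k}-\frac1{n_h}\sum_{I\in\mathcal N_h}Z^{I,h}_{i,k}\Big),$$

where the $Z$'s are independent standard Gaussian vectors. The variant is minimum-wait or client-averaged, with a download schedule fixed in advance.

**Theorem 4 (Privacy).** *Use Gaussian obfuscation.*

*(a) If the edges $\{h,J\}$ with $J\in\mathcal N_h\setminus\mathcal A$ connect all clients, then over the entire infinite execution*

$$D_{\rm KL}(\text{real view}\,\|\,\text{reference view})\le\frac{(C+S)C^2L^2\Delta}8\sum_k\sigma_k^{-2}.$$

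*(b) If $\sum_k\sigma_k^{-2}=\infty$ and $f_h$ is linear, then any one server in $\mathcal N_h$ can recover $\nabla f_h$ exactly, almost surely.*

*(c) If $\alpha_k=k^{-a}$ and $\sigma_k=\sigma k^b$ with $\frac12<b<2a-1\le1$, then POLAR-SGD solves Problem 1 for every $\sigma>0$, and the bound in (a) is $O(\sigma^{-2})$.*

## V. Analysis and Discussion

### A. Convergence Analysis

Let $\mathcal F_k$ be the history before the samples of round $k$ are drawn. We use the following case of the Robbins–Siegmund theorem [17].

**Lemma 1.** *Let $u_k,v_k\ge0$ be adapted and let $w_k\ge0$ be summable constants. If $\mathbb E[u_{k+1}|\mathcal F_k]\le u_k-v_k+w_k$, then almost surely $u_k$ converges and $\sum_kv_k<\infty$.*

**Disagreement Lemma:** Let $G_k=C(\bar M_kL+\Delta Y_k)$, so that $\sum_i\|v^J_{i,k}\|\le G_k$ for every $J$. Given a non-increasing sequence $\varepsilon_k\ge\alpha_kG_k$ and a constant $\delta\ge\max_J\|x^J_{0,1}-\bar x_1\|$, define (with $0^0=1$)

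$$\rho_k=\theta\Big(\beta^{k-1}\delta+\sum_{j\ge0}\beta^j\varepsilon_{\max\{k-j,1\}}\Big).$$

**Lemma 2.** *We have $\|x^J_{i,k}-\bar x_k\|\le\rho_k$ for all $J$ and $0\le i\le\Delta$. The sequence $\rho_k$ is non-increasing, and it tends to zero if $\varepsilon_k$ does. If $w_k>0$ is non-increasing and $\sum_kw_k\varepsilon_k<\infty$, then $\sum_kw_k\rho_k<\infty$.*

**Projection Lemma:** By Assumption 1, the mean input

$$\bar v_k=\frac1S\sum_{i,J}v^J_{i,k}=\frac1S\sum_{i,J,h}W_{i,k}[J,h]\,g^{J,h}_{i,k}$$

contains no additive perturbation. In both scenarios $\|\bar v_k\|\le CL\Lambda_k/S$. Put $\lambda_k=2\rho_k/r$ and, when $\lambda_k\le1$, define the shrunken set $\mathcal X_k=(1-\lambda_k)\mathcal X+\lambda_kc$.

The next lemma is the central step. Although the projection errors do not cancel, they cannot push the average away from any point of $\mathcal X_k$.

**Lemma 3.** *If $\lambda_k\le1$ and $y\in\mathcal X_k$, then*

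$$\|\bar x_{k+1}-y\|^2\le\|\bar x_k-\alpha_k\bar v_k-y\|^2. \tag{2}$$

*For arbitrary $\lambda_k$ and $y\in\mathcal X$, (2) holds with $4\alpha_kG_k\rho_k$ added on the right.*

**Iterate Lemma:** Let $\mathcal Z\subseteq\mathcal X^*$ be nonempty, closed and convex. When $\lambda_k\le1$, put

$$U_k=\operatorname{dist}^2\big(\bar x_k,(1-\lambda_k)\mathcal Z+\lambda_kc\big)+2R^2\lambda_k.$$

Then $|U_k-\operatorname{dist}^2(\bar x_k,\mathcal Z)|\le4R^2\lambda_k$.

**Lemma 4.** *If $\lambda_k\le1$, then*

$$U_{k+1}\le U_k-\frac{2M}S\alpha_k\big(f(\bar x_k)-f^*\big)+\alpha_kA_k+\zeta_k, \tag{3}$$

*where $\mathbb E[\zeta_k|\mathcal F_k]=0$, $|\zeta_k|\le4CLR\alpha_k\Lambda_k/S$, and*

$$A_k=\alpha_k\Big(\frac{CL\Lambda_k}S\Big)^2+\frac{2C}S\big(H\Lambda_k+2ML\kappa\big)\rho_k.$$

*For arbitrary $\lambda_k$ and $x^*\in\mathcal X^*$, the same statement holds with $\|\bar x_k-x^*\|^2$ in place of $U_k$ and $SG_k/(MCL)$ in place of $\kappa$.*

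Since $\alpha_kCL\Lambda_k\le\varepsilon_k\le\rho_k$ and $\Lambda_k\ge M$, we have $A_k=O(\Lambda_k\rho_k)$. Thus $Y_k$ enters (3) only to the first power, which yields the following criterion.

**Lemma 5.** *If $\sum_k\alpha_k=\infty$, the sequence $\alpha_k\Lambda_k$ is non-increasing, and $\sum_k\alpha_k\Lambda_k\varepsilon_k<\infty$, then POLAR-SGD solves Problem 1.*

All proofs are in the appendix.

### B. Privacy Analysis

The difference between the real and reference gradients can be routed through honest servers without changing anything the coalition sees. The routing shifts the Gaussian masks by a bounded amount, at a cost of $O(\sigma_k^{-2})$ per step.

Gade and Vaidya conjectured that $\tau$ curious servers would call for uploads to $\tau+1$ servers. Under Gaussian obfuscation this many are necessary, since a coalition that receives all uploads of a client can add them. By Theorem 4, uploading to $\tau+1$ common servers suffices.

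**Remark 1.** *Theorem 4 does not protect the aggregate gradients, and it is not a differential privacy statement.*

### C. Extensions and Future Work

The condition in Theorem 1 does not depend on convexity. Call $x\in\mathcal X$ stationary if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in\mathcal X$.

**Proposition 1.** *In Scenario I, drop the convexity of the $f_h$. Under the growth condition and step sizes of Theorem 1(a), almost surely every limit point of the server states is stationary.*

By Theorem 1(b), the growth condition is necessary here too.

Theorem 2(b) leaves a gap smaller than any power of $\log k$, which we have not closed. Our lower bounds concern POLAR-SGD and do not apply to all private protocols.

## VI. Conclusion

We replaced the boundedness assumption of POLAR-SGD by an exact growth condition and determined the worst-case cost of obfuscation. The admissible range includes Gaussian perturbations large enough to keep the total leakage finite, while the servers still converge to an exact minimizer.

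## VII. Appendix

Constants in $O(\cdot)$ may depend on the instance but not on the round. All counterexamples use exact gradients, exact averaging and equal initial states.

### A. Proof of the Disagreement Lemma (Lemma 2)

Projection is non-expansive, so $\|x^J_{i,k}-x^J_{0,k}\|\le\alpha_kG_k\le\varepsilon_k$. Put $z^I_l=x^I_{\Delta,l}-x^I_{0,l}$. For $k\ge2$,

$$x^J_{0,k}=\sum_I\Phi(k-1,1)[J,I]\,x^I_{0,1}+\sum_{l<k}\sum_I\Phi(k-1,l)[J,I]\,z^I_l.$$

Subtracting the average over $J$ and using (1) gives

$$\|x^J_{0,k}-\bar x_k\|\le\theta\beta^{k-1}\delta+\theta\sum_{l<k}\beta^{k-l}\varepsilon_l.$$

This also holds for $k=1$. Adding $\varepsilon_k$ proves the bound.

Each term of $\rho_k$ is non-increasing in $k$, and the limit follows by dominated convergence. Finally,

$$\sum_kw_k\varepsilon_{\max\{k-j,1\}}\le jw_1\varepsilon_1+\sum_lw_l\varepsilon_l.$$

Multiplying by $\beta^j$ and summing over $j$ proves the last claim, since $\sum_kw_k\beta^{k-1}<\infty$. □

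### B. Proof of the Projection Lemma (Lemma 3)

Consider one step of one server in round $k$. Let $x^+=x^J_{i+1,k}$ be its result and $e=x^J_{i,k}-\alpha_kv^J_{i,k}-x^+$ its projection error. Then

$$\langle e,\,x^+-y'\rangle\ge0\qquad\text{for all }y'\in\mathcal X. \tag{4}$$

Since $\bar x_{k+1}$ is the mean of the states $x^I_{\Delta,k}$, Lemma 2 gives $\|x^+-\bar x_{k+1}\|\le2\rho_k=\lambda_kr$.

Let $y=(1-\lambda_k)z+\lambda_kc$ with $z\in\mathcal X$. By the definition of $r$, the point

$$y'=y+x^+-\bar x_{k+1}=(1-\lambda_k)z+\lambda_k\Big(c+\frac{x^+-\bar x_{k+1}}{\lambda_k}\Big)$$

lies in $\mathcal X$. With this choice, (4) becomes $\langle e,\bar x_{k+1}-y\rangle\ge0$.

Let $\bar e$ be the sum of all projection errors of the round, divided by $S$. Then $\bar x_k-\alpha_k\bar v_k=\bar x_{k+1}+\bar e$, so

$$\|\bar x_k-\alpha_k\bar v_k-y\|^2\ge\|\bar x_{k+1}-y\|^2+2\langle\bar e,\bar x_{k+1}-y\rangle.$$

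The inner product is non-negative, which proves (2).

For general $y\in\mathcal X$, take $y'=y$ in (4) to get $\langle e,\bar x_{k+1}-y\rangle\ge-2\rho_k\|e\|$. Since $\|e\|\le\alpha_k\|v^J_{i,k}\|$, we obtain $\langle\bar e,\bar x_{k+1}-y\rangle\ge-2\alpha_kG_k\rho_k$. □

### C. Proof of the Iterate Lemma (Lemma 4)

Let $\hat v_k$ be $\bar v_k$ with each sample $g$ replaced by its conditional mean $\hat g$, and let $\xi_k=\bar v_k-\hat v_k$. Weights are fixed before the samples they multiply, so $\mathbb E[\xi_k|\mathcal F_k]=0$. Also $\|\xi_k\|\le2CL\Lambda_k/S$.

Every query point $u$ of round $k$ is within $\rho_k$ of $\bar x_k$. In Scenario I this gives

$$\Big\|\hat v_k-\frac MS\nabla f(\bar x_k)\Big\|\le\frac CS\bar M_kN\rho_k. \tag{5}$$

In Scenario II, for $y\in\mathcal X$,

$$\langle\hat g,\bar x_k-y\rangle\ge f_h(u)-f_h(y)-L\rho_k\ge f_h(\bar x_k)-f_h(y)-2L\rho_k,$$

and the coefficients $\sum_JW_{i,k}[J,h]$ of these subgradients are non-negative and sum over $i$ to $M$. In both scenarios, therefore,

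$$\langle\hat v_k,\bar x_k-y\rangle\ge\frac MS\big(f(\bar x_k)-f(y)\big)-\frac CSH\Lambda_k\rho_k. \tag{6}$$

Let $y=(1-\lambda_k)z+\lambda_kc$, with $z\in\mathcal Z$, attain the distance in $U_k$. This point is $\mathcal F_k$-measurable, and

$$f(y)\le f^*+CLR\lambda_k=f^*+2CL\kappa\rho_k.$$

Expand (2), apply (6), and set $\zeta_k=-2\alpha_k\langle\xi_k,\bar x_k-y\rangle$. We obtain

$$\|\bar x_{k+1}-y\|^2\le\|\bar x_k-y\|^2-\frac{2M}S\alpha_k\big(f(\bar x_k)-f^*\big)+\alpha_kA_k+\zeta_k.$$

The point $(1-\lambda_{k+1})z+\lambda_{k+1}c$ is within $(\lambda_k-\lambda_{k+1})R$ of $y$. Substituting it for $y$ on the left increases that side by at most $2R^2(\lambda_k-\lambda_{k+1})$. This proves (3).

For the last statement, take $y=x^*$ and use the second part of Lemma 3. □

### D. Proofs of Convergence

*Lemma 5.* Since $\Lambda_k\ge M$ and $\sum_k\alpha_k=\infty$, the monotone sequence $\varepsilon_k$ tends to zero. Lemma 2 with $w_k=\alpha_k\Lambda_k$ gives $\lambda_k\to0$ and $\sum_k\alpha_kA_k<\infty$.

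Apply Lemma 1 to (3) with $\mathcal Z=\{x^*\}$, starting once $\lambda_k\le1$. Almost surely, $\|\bar x_k-x^*\|$ converges and $\sum_k\alpha_k(f(\bar x_k)-f^*)<\infty$. The first statement holds simultaneously on a countable dense subset of $\mathcal X^*$, hence on all of $\mathcal X^*$. By the second, a subsequence of $\bar x_k$ converges to some point of $\mathcal X^*$. The whole sequence then converges to that point, and so do all states by Lemma 2. □

*Theorem 1(a).* By the Abel–Dini theorem, $\sum_k\alpha_k=\infty$. The sequences

$$\alpha_k\Lambda_k=\frac1{(\bar M_k+Y_k)T_k},\qquad\varepsilon_k=\frac{C\max\{L,\Delta\}}{\Lambda_kT_k}$$

are non-increasing, and $\varepsilon_k\ge\alpha_kG_k$. The product $\alpha_k\Lambda_k\varepsilon_k$ is a constant multiple of $1/(E_kT_k^2)\le1/T_{k-1}-1/T_k$, so it is summable. Lemma 5 applies. □

*Theorem 2(b), sufficiency.* Apply Lemma 5 with $\varepsilon_k=C(\bar ML+\Delta)\alpha_kY_k$. □

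*Theorem 2(a), sufficiency.* Take $\varepsilon_k=\sup_{l\ge k}\alpha_lG_l\to0$ and $\mathcal Z=\mathcal X^*$. Then $\lambda_k\to0$ and $A_k\to0$. The martingale $\sum_k\zeta_k$ is bounded in $L^2$, so it converges almost surely.

Fix $\eta>0$. By compactness, $f-f^*$ has a positive lower bound where $\operatorname{dist}^2(\cdot,\mathcal X^*)\ge\eta/2$. Hence there is $\gamma>0$ such that, almost surely, for all large $k$:

1. $U_k\ge\eta$ implies $U_{k+1}\le U_k-\gamma\alpha_k+\zeta_k$;
2. $U_{k+1}\le U_k+\eta$;
3. $\sum_{l=k}^n\zeta_l\le\eta$ for all $n\ge k$.

By 1, 3 and $\sum_k\alpha_k=\infty$, the sequence $U_k$ is below $\eta$ infinitely often. Each late excursion above $\eta$ starts below $2\eta$ by 2, and stays below $3\eta$ by 1 and 3. Thus $U_k\to0$, and Lemma 2 completes the proof. □

### E. Necessity in Theorems 1 and 2(a)

Rescaling $W$, $d$ and $\alpha_k$, we may assume $M=2$. Take two servers and three clients, with $f_2(x)=x$ and $f_3(x)=-x$, so that $f=f_1$. Put $w_k=(\bar M_k-2)/2$ and $P_k=w_k+Y_k$.

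At step 0, clients 1 and 3 give weight 1 to both servers. Client 2 gives weights $1\mp t$ and adds $\mp d$, where $0\le t\le w_k$ and $0\le d\le Y_k$. From a common state $x$, the servers move to

$$\mathcal P_{\mathcal X}\big[x-\alpha_kf'(x)\pm\alpha_kp\big],$$

where $p=t+d$ can be any number in $[0,P_k]$.

Assume $\sum_k1/E_k<\infty$, so that $\bar M_k+Y_k\to\infty$. In Cases 1 and 2 we take $\Delta=1$ and $f(x)=x$, which fits both scenarios.

*Case 1: $\sum_k\alpha_k<\infty$.* Let $\mathcal X=[0,1+\sum_k\alpha_k]$, start at the right endpoint, and take $p=0$. Then $\bar x_k\ge1$ for all $k$.

*Case 2: $\alpha_k(\bar M_k+Y_k)\not\to0$.* Let $\mathcal X=[0,1]$ and $p=P_k$. Then $\bar x_{k+1}\ge\frac12\min\{1,\alpha_k(P_k-1)\}$. For large $k$ we have $P_k-1\ge(\bar M_k+Y_k)/4$, so $\bar x_k\not\to0$.

This case also proves necessity in Theorem 2(a), because there $\alpha_kY_k\not\to0$ forces $Y_k\to\infty$.

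*Case 3: $\sum_k\alpha_k=\infty$ and $\alpha_k(\bar M_k+Y_k)\to0$.* If $\Lambda_k$ were bounded, then $\alpha_k=o(1/E_k)$ would be summable. So we are in Scenario I with $\bar M_k\to\infty$. Choose $k_1$ such that, for $k\ge k_1$,

$$\max\{\alpha_k,\ \alpha_kP_k\}\le\tfrac14,\qquad w_kP_k\ge E_k/5.$$

Use the basic variant with $\Delta=2$, $\mathcal X=[-2,2]$, $f(x)=x^2/2$ and initial state 0. At step 1, client 1 gives weights $\mp w$ with $0\le w\le w_k$, and all other uploads vanish. If no projection is active, the servers end the round at $(1\pm\alpha_kw)\big((1-\alpha_k)\bar x_k\pm\alpha_kp\big)$. Hence

$$\bar x_{k+1}=(1-\alpha_k)\bar x_k+\alpha_k^2wp.$$

Call round $k$ *biased* if $k\ge k_1$ and $\alpha_kE_k\ge5$. In biased rounds choose $w,p$ with $\alpha_kwp=1$, and otherwise take $w=p=0$. By induction, $\bar x_k\in[0,1]$ and all states have modulus at most $25/16$, so no projection is active. For $k\ge k_1$,

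$$1-\bar x_{k+1}=(1-\alpha_k)(1-\bar x_k)+\alpha_k\mathbf 1\{k\text{ is not biased}\}.$$

The last term is at most $5/E_k$, which is summable. Since $\sum_k\alpha_k=\infty$, we get $\bar x_k\to1$, whereas $\mathcal X^*=\{0\}$. □

### F. Non-Convergence in Theorem 2(b)

We build a feasible set whose slightly tilted faces push the iterates back and forth along a segment of minimizers.

*The instance.* Choose an integer $q$ with $p(q-1)/2>1$. Let $\gamma_j=\gamma j^{-p}$, where $0<\gamma\le\min\{1,1/\alpha_1\}$. For a unit vector $a\in\mathbb R^q$, the unit vectors $a'$ with $|\langle a,a'\rangle|>1-\gamma_j$ have normalized measure at most $c_q\gamma_j^{(q-1)/2}$. For small $\gamma$ these bounds sum to less than 1. Choosing vectors one at a time, we obtain unit vectors $a_j$ with

$$|\langle a_j,a_l\rangle|\le1-\gamma_{\min\{j,l\}}\le1-\gamma_j\qquad(l\ne j).$$

Put $b_j=\frac12(-1)^j\gamma_j2^{-\lceil j/2\rceil}$. Let $\mathcal X$ consist of all $(s,t,w)\in[-1,1]\times[0,1]\times\mathbb R^q$ with $\|w\|\le1$ and

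$$|\langle a_j,w\rangle|+b_js-|b_j|\le t\qquad\text{for all }j\ge1.$$

Take $S=2$, $\Delta=1$, and one client with $f=t/M$ and weights $M/2$.

Let $n_k$ be the least $n\ge1$ with $2^{-n}\le\alpha_kY_k/4$, and put $\chi_k=2^{-n_k}$. This sequence is non-increasing. We start at $(0,\chi_1,0)$ and maintain $\bar x_k=(s_k,t_k,0)$ with $\chi_k\le t_k\le\frac12$.

*One round.* Define

$$\mu_k=\max\{0,\ \chi_k-t_k+\alpha_k/2\}\le\alpha_k/2.$$

Choose $j=j_k\in\{2n_k-1,2n_k\}$ and put $s_{k+1}=s_k-\mu_kb_j$. The parity of $j$ sets the direction. We move right until $s_k\ge\frac12$, then left until $s_k\le-\frac12$, and repeat. Each move has length at most $\frac18$, so $|s_k|\le1$.

If $\mu_k=0$, use no perturbation. The next state is $(s_k,t_k-\alpha_k/2,0)$.

If $\mu_k>0$, put $\omega=\chi_k+|b_j|-b_js_{k+1}$, which lies in $[\chi_k,(1+\gamma_j)\chi_k]$. Use the perturbations $\mp(\mu_k+\omega)a_j/\alpha_k$. Their norm is at most $\frac12+\frac12Y_k\le Y_k$. Before projection, the servers are at

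$$(s_{k+1},\chi_k,\pm\omega a_j)+\mu_k(b_j,-1,\pm a_j).$$

The first summand meets constraint $j$ with equality. It meets the others because $\omega\le1$ and $\omega(1-\gamma_j)\le\chi_k$. The second summand is an outward normal there. So the first summand is the projection, and averaging gives $(s_{k+1},\chi_k,0)$.

*Total movement.* In both cases $t_{k+1}=t_k-\alpha_k/2+\mu_k$, so $\sum_k(\alpha_k/2-\mu_k)\le\frac12$.

Since $\alpha_kY_k$ is bounded, $\chi_k$ is at least a constant multiple of $\alpha_kY_k$. When $\alpha_kY_k\ge k^{-2}$ we have $n_k=O(\log(k+1))$, so $|b_{j_k}|$ is at least a constant multiple of $\alpha_kY_k/\log^p(k+1)$. The remaining rounds contribute a finite amount to the divergent series in the hypothesis.

Thus $\sum_k\alpha_k|b_{j_k}|=\infty$, and hence $\sum_k\mu_k|b_{j_k}|=\infty$. So $s_k$ crosses $[-\frac12,\frac12]$ infinitely often. □

### G. Proof of Theorem 3

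*Upper bound.* Put $\chi=\min\{\kappa,Q\}\ge1$. We may assume $K\ge\Gamma Q\chi$, since $f-f^*\le CLR$ on $\mathcal X$. Choose the step size $\alpha$ so that

$$\tilde\alpha:=\frac{M\alpha}S=\frac R{3CL\sqrt{\Gamma Q\chi K}}.$$

With $\delta=0$ and $\varepsilon_k=\alpha G_k$, we get $\rho_k=\Gamma\tilde\alpha CLQ$.

If $\kappa\le Q$, then $\lambda_k=\frac23\sqrt{\Gamma Q\kappa/K}\le1$, and we use (3). Otherwise we use the last statement of Lemma 4. In both cases the potential decreases by at most $R^2$ in total. Summing over $k\le K$, taking expectations and using convexity,

$$\mathbb Ef(\hat x_K)-f^*\le\frac{R^2}{2\tilde\alpha K}+\tilde\alpha(CL)^2\Big(\frac12+2\Gamma Q(1+\chi)\Big)\le\frac{R^2}{2\tilde\alpha K}+\frac92\tilde\alpha(CL)^2\Gamma Q\chi.$$

Substituting $\tilde\alpha$ proves (a).

*Lower bound.* Put $m=\min\{\kappa/12,Q/2\}\ge1$ and $b=\frac14\min\{1,\sqrt{mQ/K}\}$. Take one client, with

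$$\mathcal X=\{(s,t,w):\ 0\le s,t\le1,\ \ m|w|\le t+b(1-s)\},\qquad f=t-bs.$$

Then $f-f^*=t+b(1-s)$, and we may take $L=2$ and $R=3$. The set contains the box $[0,1]\times[\frac12,1]\times[-\frac1{2m},\frac1{2m}]$, hence a ball of radius $1/(4m)\ge R/\kappa$.

Let all weights equal 1, so $M=\bar M=S\Delta$. The prescribed $Q$ then corresponds to $Y=2(Q-S)\ge Q$. Start at the origin. At every step, give the perturbation $(0,0,-Q)$ to a fixed half of the servers and $(0,0,Q)$ to the rest.

The two halves are mirror images in $w$. Consensus therefore keeps $(s,t)$ and resets $w$ to 0. We follow a server of the first half, for which $w\ge0$ by the symmetry of $\mathcal X$. By the optimality conditions for projection, one step from $x$ ends at

$$x^+=x+\alpha_k(b,-1,Q)-\mu_+(b,-1,m)-\mu_-(b,-1,-m)+(\nu_s-\nu_s',\ \nu_t-\nu_t',\ 0).$$

All multipliers are non-negative. The multipliers $\nu_s,\nu_s',\nu_t,\nu_t'$ vanish unless $x^+$ has $s=0$, $s=1$, $t=0$, $t=1$, respectively.

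First consider $\Theta=w+mt$, which is non-negative at the start of a round. If $\nu_t'>0$, then $\Theta(x^+)\ge m$. Otherwise

$$\Theta(x^+)\ge\Theta(x)+\alpha_k(Q-m)\ge\Theta(x)+\alpha_kQ/2.$$

After $i$ steps of the round, therefore, $\Theta\ge\min\{m,i\alpha_kQ/2\}$.

Suppose $\nu_t>0$ at the $i$-th step. Then $x^+$ has $t=0$, so $\nu_t\le\alpha_k$ and $\Theta(x^+)\le b/m<m$. This forces $i\alpha_k\le2b/(mQ)$. Hence the multipliers $\nu_t$ of one round sum to at most $2b/(mQ)$, whatever the step size.

Next consider $\Psi=s+bt$. We have

$$\Psi(x^+)=\Psi(x)+\nu_s-\nu_s'+b(\nu_t-\nu_t'),$$

and $\Psi(x^+)\le b$ if $\nu_s>0$. So $\max\{\Psi,b\}$ grows by at most $b\nu_t$ per step. Throughout the first $K$ rounds,

$$s\le\Psi\le b+\frac{2Kb^2}{mQ}\le\frac38.$$

Thus $f-f^*\ge b/2$ at every state, and by linearity on their convex hull. Since $m\ge\min\{\kappa,Q\}/12$ and $CLR=6$, this proves (b). □

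### H. Proof of the Privacy Result (Theorem 4)

*(a)* Fix a step of round $k$. Condition on the past gradients and views, and on the current gradients $g^h$. Let $\bar g$ be their mean and $q^h=g^h-\bar g$. For any set $\mathcal T$ of clients,

$$\Big\|\sum_{h\in\mathcal T}q^h\Big\|\le\frac{2L|\mathcal T|(C-|\mathcal T|)}C\le\frac{CL}2.$$

Take a tree that contains all clients and uses only edges to honest servers. Since $\sum_hq^h=0$, there is a flow $\phi^{J,h}$, supported on this tree, with

$$\sum_J\phi^{J,h}=q^h,\qquad\sum_h\phi^{J,h}=0.$$

Up to sign, each edge carries the sum of the $q^h$ on one side of it. Hence $\|\phi\|^2\le(C+S)C^2L^2/4$.

Subtracting $\phi$ from the uploads changes neither the uploads to $\mathcal A$ nor any server's total. So it leaves the view unchanged.

Let $\Pi$ be the orthogonal projection onto the arrays that sum to zero over $J\in\mathcal N_h$ for every $h$. The mask $d=\sigma_k\Pi Z$ is an isotropic Gaussian on this subspace, and

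$$\frac{g^h}{n_h}+d^{J,h}-\phi^{J,h}=\frac{\bar g}{n_h}+(d-\Pi\phi)^{J,h}.$$

The real view of this step is therefore the reference view with the mask shifted by $-\Pi\phi$. By data processing, its conditional divergence is at most $\|\phi\|^2/(2\sigma_k^2)$.

Past views determine the query points. So the gradients have the same conditional law in both executions. The chain rule, applied to the joint process of gradients and views, gives the bound for every finite horizon. The divergence over the infinite horizon is the increasing limit of these.

*(b)* The uploads from $h$ at steps $\{0,k\}$, multiplied by $n_h$, are independent unbiased estimates of $\nabla f_h$. Their average over $k\le K$ with weights $\sigma_k^{-2}$ has mean square error at most $n_h^2D/\sum_{k\le K}\sigma_k^{-2}$. This tends to zero, so a deterministic subsequence converges almost surely.

*(c)* Choose $b'$ with $b<b'<2a-1$. For an integer $n\ge1$, modify the execution by setting all additive perturbations of a step to zero whenever one of them exceeds $nk^{b'}$ in norm. The modified execution solves Problem 1 by Theorem 2(b).

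By Gaussian tail bounds and the Borel–Cantelli lemma, $\sup\|d^{J,h}_{i,k}\|/k^{b'}$ is almost surely finite. So almost surely the real execution coincides with one of these countably many modifications. Finally, $\sum_k\sigma_k^{-2}=O(\sigma^{-2})$ because $b>\frac12$. □

### I. Non-Convex Objective Functions (Proposition 1)

We adapt the Moreau envelope argument of [18]. Lemmas 2 and 3 and estimate (5) do not use convexity of the $f_h$. As in Appendix D, $\lambda_k\to0$, and both $\sum_k\alpha_k\Lambda_k\rho_k$ and $\sum_k\alpha_k^2\Lambda_k^2$ are finite. We consider only rounds with $\lambda_k\le1$.

Take $N>0$ and put $\ell=CN$. The function $F_x(y)=f(y)+\ell\|y-x\|^2$ is $\ell$-strongly convex on $\mathcal X$. Let $\pi(x)$ be its minimizer. Then $\psi(x)=\|x-\pi(x)\|^2$ is continuous and vanishes exactly at stationary points.

Let $y_k$ minimize $F_{\bar x_k}$ over $\mathcal X_k$, with value $\varphi_k\ge f^*$. Every point of $\mathcal X$ is within $R\lambda_k$ of $\mathcal X_k$, so

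$$\varphi_k\le\min_{\mathcal X}F_{\bar x_k}+O(\lambda_k)\le f(\bar x_k)+O(\lambda_k).$$

Strong convexity then gives $\|y_k-\pi(\bar x_k)\|^2=O(\lambda_k)$. Consequently,

$$\langle\nabla f(\bar x_k),\bar x_k-y_k\rangle\ge f(\bar x_k)-\varphi_k+\frac\ell2\|\bar x_k-y_k\|^2\ge\frac\ell4\psi(\bar x_k)-O(\lambda_k).$$

The sets $\mathcal X_k$ increase, so $\varphi_{k+1}\le F_{\bar x_{k+1}}(y_k)$. By (2) and (5),

$$\mathbb E[\varphi_{k+1}|\mathcal F_k]\le\varphi_k-\frac{\ell^2M}{2S}\alpha_k\psi(\bar x_k)+O(\alpha_k\Lambda_k\rho_k).$$

Lemma 1 gives $\sum_k\alpha_k\psi(\bar x_k)<\infty$ almost surely.

Now sum (2) over $m\le k<n$ with the fixed point $y=(1-\lambda_m)\bar x_m+\lambda_mc$, and use (5). The martingales $\sum_k\alpha_k\xi_k$ and $\sum_k\alpha_k\langle\xi_k,\bar x_k\rangle$ are bounded in $L^2$ and so converge. Hence, almost surely as $m\to\infty$, uniformly in $n\ge m$,

$$\|\bar x_n-\bar x_m\|^2\le o(1)+O\Big(\sum_{k=m}^{n-1}\alpha_k\Big).$$

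Suppose $\psi(\bar x_m)\ge2\eta>0$ for infinitely many $m$. By uniform continuity there is $\gamma>0$ such that, for all large such $m$, we have $\psi(\bar x_n)\ge\eta$ whenever $\sum_{k=m}^{n-1}\alpha_k\le\gamma$. Then $\sum_{n\ge m}\alpha_n\psi(\bar x_n)\ge\eta\gamma$ for infinitely many $m$, which contradicts summability. So $\psi(\bar x_k)\to0$, and Lemma 2 completes the proof. □
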